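# Class-Pair Geometric Margins and the Distance to Inseparability in Multi-Class Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two classes, the maximum geometric margin equals the smallest displacement of the training instances that destroys linear separability. We ask whether the class-pair geometric margins of the multi-objective multi-class support vector machine have the same meaning. Let ρ be the distance to inseparability of a data set with $c$ classes, and let μ\* be the best value of the smallest class-pair margin. We prove that $\mu^*\le\rho\le(c-1)\mu^*$, and that both constants are sharp. More generally, a vector of class-pair margins is attainable whenever its maximum spanning tree weighs less than ρ. For every margin vector, this criterion is sharp within a factor of two. Finally, for each fixed $c\ge3$, it is NP-hard to approximate ρ within any factor smaller than $c-1$. Hence, unless P = NP, geometric margin maximization is an optimal polynomial-time approximation of the distance to inseparability.

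**Keywords:** Support vector machine, Multi-class classification, Geometric margin, Condition number, Hardness of approximation

## 1 Introduction

The margin of the binary support vector machine (SVM) (Cortes and Vapnik (1995)) has two meanings. It tells how far the instances can move before *the trained classifier* makes an error. It also tells how far they can move before *every linear classifier* makes an error, since it is half the distance between the convex hulls of the classes (Bennett and Bredensteiner (2000)). The second meaning makes the margin a distance to ill-posedness in the sense of Renegar (1994). See Cheung and Cucker (2001) and, for a statement about binary data, Proposition 2.5 of Freund et al (2018).

For more than two classes, the standard all-together machines (Weston and Watkins (1999); Crammer and Singer (2002)) control differences of scores rather than distances to boundaries. Tatsumi and Tanino (2014) instead maximize the geometric margins of all class pairs, in a model called multi-objective multi-class SVM (MMSVM). Kusunoki and Tatsumi (2023) scalarize this model by the $\ell_p$-norm of the reciprocal margins and support it with a generalization bound. They leave the dual viewpoint for future work. Nakayama et al (2020) study a related model aimed at the smallest pairwise margin. These studies concern the first meaning of the margin. We ask about the second: *do the class-pair geometric margins measure how far a multi-class data set is from being inseparable?*

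The known duality theorems do not answer this question. They allow the rows of a linear system, or certain blocks of it (Peña (2003); Lewis (2004)), to be perturbed independently. In our problem, one instance occurs in $c-1$ inequalities and must move in the same way in all of them. In the language of robust optimization, we compare static and adjustable feasibility. These agree under constraint-wise uncertainty, but adjustable problems are NP-hard in general (Ben-Tal et al (2004)). The closest analogue that we know concerns square matrices. Their componentwise distance to singularity is NP-hard to compute (Poljak and Rohn (1993)), and it is determined by a condition number up to a factor linear in the order (Rump (1999)). We know of no earlier bound on the multi-class distance to inseparability in terms of the margin and the number of classes alone, and of no hardness result for this distance.

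We determine both the worst-case gap and the polynomial-time approximation threshold. Each is exactly $c-1$. The upper bound does not depend on the dimension, the sample size or the diameter of the data, and it needs only rigid translations of whole classes. It also extends to the full vector of class-pair margins. No such bound holds for margins based on score differences.

Section 2 gives the definitions. Section 3 derives attainable margin vectors from the distance to inseparability, and Section 4 shows that these guarantees are sharp. Section 5 determines the approximation threshold. Section 6 contains concluding remarks.

## 2 Margins and Distance to Inseparability

### 2.1 Class-Pair Geometric Margins

Let $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$, and put $\bar c=c(c-1)/2$. A data set $Z$ is a finite list of instances $(x_i,y_i)\in\mathbf R^n\times\mathcal Y$ in which every label occurs. A linear classifier is given by scores $f(x,y)=w_y^\top x+b_y$. It *separates* $Z$ if $f(x_i,y_i)>f(x_i,z)$ for all $i$ and all $z\ne y_i$. If no classifier separates $Z$, we call $Z$ *inseparable*.

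For a separating classifier, the geometric margin of the pair $\{y,z\}$ is

$$
\mu_{yz}=\mu_{zy}=\min_{i:\,y_i\in\{y,z\}}\frac{|f(x_i,y)-f(x_i,z)|}{\|w_y-w_z\|},
$$

where $\|\cdot\|$ is the Euclidean norm. A nonnegative vector $\gamma=(\gamma_{yz})$, indexed by unordered pairs, is *attainable* if some separating classifier has $\mu_{yz}\ge\gamma_{yz}$ for all pairs. The hard-margin MMSVM seeks maximal attainable vectors. For separable $Z$ and $1\le p<\infty$, define

$$
\mu^*=\sup_f\min_{y<z}\mu_{yz},\qquad
\mathrm{OPT}_p=\inf_f\Big(\sum_{y<z}\mu_{yz}^{-p}\Big)^{1/p},
$$

where $f$ ranges over the separating classifiers. The latter is the value of the scalarization of Kusunoki and Tatsumi (2023).

### 2.2 Perturbation of the Instances

**Definition 1 (Distance to inseparability)** For a data set $Z$, let

$$
\rho=\rho(Z)=\inf\Big\{\max_i\|\delta_i\| \;\Big|\; \{(x_i+\delta_i,y_i)\}_i\text{ is inseparable}\Big\}.
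$$

A separating classifier still separates the data if each instance moves by less than its smallest class-pair margin. Therefore

$$
\mu^*\le\rho. \tag{1}
$$

The difficulty with a converse is that an instance may lie in a thin slab between two boundaries. Moving it toward one boundary moves it away from the other, and a retrained classifier may be able to shift the whole slab.

### 2.3 Comparison with Score Differences

Let $R\ge1$. Consider the planar data with $(1,1)$ in class 1, $(-1,1)$ in class 2, and $(\pm R,-1)$ in class 3. Take $w_1=(s,1)$, $w_2=(-s,1)$, $w_3=0$ and zero biases. All three margins tend to 1 as $s\downarrow0$. Moving the first two instances to $(0,1)$ destroys separability. Thus $\mu^*=\rho=1$.

Now impose the usual constraints $f(x_i,y_i)-f(x_i,z)\ge1$. The first coordinate of $w_1-w_2$ is then at least 1. By mirror symmetry, we may assume that $v=w_1-w_3$ has $v_1\ge1/2$. Comparing $(1,1)$ with $(R,-1)$ gives $(1-R)v_1+2v_2\ge2$, so $\|v\|\ge R/4$. Hence the best score difference per unit weight norm tends to zero as $R\to\infty$, although $\rho=1$ and $c=3$.

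## 3 Attainable Margin Vectors

**Definition 2 (Tree weight)** For a nonnegative vector γ, let $\tau(\gamma)$ be the maximum of $\sum_{\{y,z\}\in T}\gamma_{yz}$ over all spanning trees $T$ on $\mathcal Y$.

Our tool is the Markov chain tree theorem. Let $(S,A)$ be a strongly connected directed graph with $S\subseteq\mathcal Y$ and $|S|\ge2$. Let $\mathcal T_y$ be the set of its spanning trees in which all arcs are directed toward $y$. We write $e_y$ for the unit vectors of $\mathbf R^c$.

**Theorem 1 (Markov chain tree theorem; see Anantharam and Tsoucas (1989))** *For positive arc weights β, put $\pi_y(\beta)=\sum_{T\in\mathcal T_y}\prod_{a\in T}\beta_a$. The solutions $\pi\in\mathbf R^S$ of*

$$
\sum_{(y,z)\in A}\pi_y\beta_{yz}(e_y-e_z)=0 \tag{2}
$$

*are exactly the multiples of $\pi(\beta)$.*

The next lemma replaces displacements attached to ordered class pairs by displacements attached to classes. It is a vector-valued, infinitesimal form of the known insensitivity of stationary distributions to relative changes in the transition rates (O'Cinneide (1993)).

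**Lemma 2** *Let α be positive arc weights with $\sum_{(y,z)\in A}\alpha_{yz}(e_y-e_z)=0$. Let $\delta_{yz}\in\mathbf R^n$ satisfy $\|\delta_{yz}\|\le\gamma_{yz}$ for $(y,z)\in A$. Then there are vectors $t_y$, $y\in S$, with $\|t_y\|\le\tau(\gamma)$ and*

$$
\sum_{(y,z)\in A}\alpha_{yz}(e_y-e_z)(\delta_{yz}-t_y)^\top=0 .
$$

*Proof* The all-ones vector solves (2) for $\beta=\alpha$. Hence all $\pi_y(\alpha)$ have a common value $\bar\pi>0$. Define

$$
t_y=-\frac1{\bar\pi}\sum_{T\in\mathcal T_y}\Big(\prod_{a\in T}\alpha_a\Big)\sum_{a\in T}\delta_a .
$$

This is a convex combination of the vectors $-\sum_{a\in T}\delta_a$. Each $T$, with directions ignored, extends to a spanning tree on $\mathcal Y$. Thus $\|t_y\|\le\tau(\gamma)$.

Fix $v\in\mathbf R^n$ and let $\beta_a(s)=\alpha_a(1+s\,v^\top\delta_a)$, which is positive for small $|s|$. The derivative of $\pi_y(\beta(s))$ at $s=0$ is $-\bar\pi\,v^\top t_y$. Equation (2) holds for $\beta(s)$ and $\pi(\beta(s))$. Differentiating it at $s=0$ gives

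$$
\bar\pi\sum_{(y,z)\in A}\alpha_{yz}\,v^\top(\delta_{yz}-t_y)\,(e_y-e_z)=0 .
$$

Since $v$ is arbitrary, the lemma follows. □

**Theorem 3** *Suppose that γ is not attainable on $Z$. Then there are $t_1,\dots,t_c\in\mathbf R^n$ with $\|t_y\|\le\tau(\gamma)$ such that $\{(x_i+t_{y_i},y_i)\}_i$ is inseparable. In particular, every γ with $\tau(\gamma)<\rho(Z)$ is attainable.*

*Proof* Identify a classifier with the $c\times(n+1)$ matrix whose rows are $(w_y^\top,b_y)$. Its inner product with the matrix

$$
\Phi_{yz}(x)=(e_y-e_z)(x^\top,1)
$$

is $f(x,y)-f(x,z)$. Consider the compact set

$$
\mathcal K=\{\Phi_{y_iz}(x_i+\delta)\mid (x_i,y_i)\in Z,\ z\ne y_i,\ \|\delta\|\le\gamma_{y_iz}\}.
$$

A classifier that is positive on $\mathcal K$ would attain γ. By the separation theorem, $0$ therefore lies in the convex hull of $\mathcal K$. Grouping the terms of such a convex combination by ordered label pairs gives

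$$
\sum_{(y,z)\in A}\alpha_{yz}\Phi_{yz}(x_{yz}+\delta_{yz})=0. \tag{3}
$$

Here $A\neq\emptyset$, $\alpha_{yz}>0$, $\|\delta_{yz}\|\le\gamma_{yz}$, and $x_{yz}$ lies in the convex hull of class $y$.

The last column of (3) says that α is a circulation. Every arc then lies on a directed cycle, so the connected components of $A$ are strongly connected. Different components occupy disjoint rows of (3). We may thus keep a single component $(S,A)$ with $|S|\ge2$.

Take $t_y$ from Lemma 2 for $y\in S$, and set $t_y=0$ otherwise. Then

$$
\sum_{(y,z)\in A}\alpha_{yz}\Phi_{yz}(x_{yz}+t_y)=0 .
$$

A classifier separating the translated data would have a positive inner product with every term of this sum, which is impossible. □

**Corollary 4** *Every separable data set satisfies*

$$
\mu^*\le\rho\le(c-1)\mu^*,\qquad
1\le\rho\cdot\mathrm{OPT}_p\le(c-1)\,\bar c^{\,1/p}.
$$

*Proof* If $s>\mu^*$, the constant vector with entries $s$ is not attainable, and its tree weight is $(c-1)s$. Theorem 3 and (1) give the first statement. The second follows from $1/\mu^*\le\mathrm{OPT}_p\le\bar c^{\,1/p}/\mu^*$. □

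For every $c$, equality $\mu^*=\rho$ holds when each class has one instance. Indeed, the nearest-neighbor rule is then linear, and both numbers equal half the smallest distance between instances.

## 4 Sharpness of the Bounds

### 4.1 Realization of Linear Inequalities by Data

We first show that auxiliary instances can impose prescribed linear inequalities on a classifier while being almost unaffected by perturbations.

**Definition 3 (Score system)** A *score system* consists of labels $y_1,\dots,y_N$, vector variables $u,g_1,\dots,g_N\in\mathbf R^c$, scalar variables $\zeta_1,\dots,\zeta_K$, and inequalities $F_l>0$ for $l=1,\dots,L$, where $L\ge1$. Each $F_l$ is a rational linear form in the variables. It must be unchanged when a constant is added to all entries of any one vector variable.

For $r>0$ and $B\ge1$, the system is *$(r,B)$-robust* if, for every $t\in[-r,r]^N$, there is an assignment with entries in $[-B,B]$ such that all $F_l\ge1$ and

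$$
g_i(y_i)+t_iu(y_i)-g_i(z)-t_iu(z)\ge1\qquad(1\le i\le N,\ z\ne y_i). \tag{4}
$$

By homogeneity, it suffices to verify these conditions with a fixed $s\in(0,1]$ in place of 1, at the cost of replacing $B$ by $B/s$.

**Lemma 5** *Given a score system and rational numbers $r,B$, one can construct in polynomial time a data set $Z$ with the following properties. It consists of core instances $(x_i,y_i)$, $1\le i\le N$, and auxiliary instances. Its input space has a distinguished coordinate vector $\xi_0$.*

*(a) If $f$ gives every auxiliary instance a strictly highest score at its label, then the system has a solution with $u(y)=w_y^\top\xi_0$ and*

$$
f(x_i+t\xi_0,y)=g_i(y)+t\,u(y)+b_y\qquad(1\le i\le N,\ y\in\mathcal Y,\ t\in\mathbf R).
$$

*(b) If the system is $(r,B)$-robust, then $\rho(Z)\ge r$.*

*Proof* Write $g_0=u$. Represent each scalar $\zeta_k$ as $g_{N+k}(1)-g_{N+k}(2)$, using a new vector variable $g_{N+k}$. Let $G_y=(g_0(y),\dots,g_{N+K}(y))^\top$. Put $y^+=y+1$ for $y<c$, and $c^+=1$. By the invariance in Definition 3, we can compute rational vectors $a_{ly}$ such that

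$$
F_l=\sum_{y=1}^c a_{ly}^\top(G_y-G_{y^+}).
$$

Let $C=\max\{1,\max_{l,y}\|a_{ly}\|_1\}$.

The input space has coordinate vectors $\xi_0,\dots,\xi_{N+K}$, whose span contains the $a_{ly}$. It has further coordinate vectors $q_l$ and $h_{ly}$ for all $l$ and $y$. Let $n$ be its dimension, and let $M$ be the least integer exceeding $22c^2nrBC$. Let $D$ be the diagonal map that fixes $\xi_0$ and multiplies all other coordinates by $M$. The core inputs are $x_i=D\xi_i$. For all $l$ and $y$, we add the two auxiliary instances

$$
\big(MD(h_{ly}+a_{ly}+q_l),\ y\big),\qquad \big(MD(h_{ly}-a_{ly}-q_l),\ y^+\big). \tag{5}
$$

We parametrize the weights of a classifier by writing the coordinates of $Dw_z$ as $G_z$, $Q_l(z)$ and $H_{ly}(z)$.

(a) The formula for the core scores is immediate. The inequalities between $y$ and $y^+$ at the two instances (5) add up to

$$
a_{ly}^\top(G_y-G_{y^+})+Q_l(y)-Q_l(y^+)>0. \tag{6}
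$$

Summing over $y$ gives $F_l>0$.

(b) Move every instance by at most $r$, and let $t_i$ be the $\xi_0$-coordinate of the displacement of $x_i$. Take the assignment provided by robustness, with $g_{N+k}=(\zeta_k,0,\dots,0)$, and set all biases to zero.

Choose $Q_l$ with $Q_l(1)=0$ so that the left side of (6) equals $F_l/c$ for every $y$. These $c$ equations are consistent, since both sides sum to $F_l$. They give $|Q_l(z)|\le4cBC$. Hence $\psi_{ly}(z)=a_{ly}^\top G_z+Q_l(z)$ satisfies

$$
|\psi_{ly}(z)|\le5cBC,\qquad \psi_{ly}(y)-\psi_{ly}(y^+)\ge1/c.
$$

Set $H_{ly}(z)=11cBC$ for $z\in\{y,y^+\}$, and $H_{ly}(z)=0$ otherwise. The scores of the unperturbed instances (5) are $M(H_{ly}(z)\pm\psi_{ly}(z))$. At each of them, the correct label leads by at least $M/c$.

All entries of $Dw_z$ are at most $11cBC$ in absolute value. A displacement therefore changes a score difference by at most $22cnrBC<M/c$, so the auxiliary instances remain correctly classified. At $x_i+t_i\xi_0$, the correct label leads by at least 1, by (4). The other coordinates of the displacement change this lead by at most $22cnrBC/M<1$. Thus the classifier separates the perturbed data. □

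### 4.2 An Extremal Data Set

**Theorem 6** *For every $c\ge2$ and $\varepsilon>0$, there is a data set with $\rho\ge1$ on which every separating classifier satisfies*

$$
\sum_{y=1}^{c-1}\Big(\mu_{y,y+1}+\max_{z>y}\mu_{yz}\Big)<2+\varepsilon. \tag{7}
$$

*Proof* We may assume that $\varepsilon<1$ is rational. Put $\eta=\varepsilon/(20c)$. We use one core instance $x_y$ for each label $y$, and scalar variables $\omega,\zeta_1,\dots,\zeta_{c-1}$. Write $\Delta_{yz}=g_y(y)-g_y(z)$, so that $\Delta_{yy}=0$. For $y<z$, put

$$
C_{yz}=\eta^{-y}(\Delta_{yz}+\Delta_{z,y+1}+\Delta_{y+1,y}).
$$

Consider the score system

$$
u(y+1)-u(y)>\eta^y\omega\quad(y<c),\qquad
\zeta_y>C_{yz}\quad(y<z),\qquad
(2+\varepsilon)\omega>\sum_{y<c}\zeta_y. \tag{8}
$$

We first verify robustness with $r=1$. Given $t\in[-1,1]^c$, set

$$
u(1)=0,\qquad u(y+1)=u(y)+\eta^y,\qquad \omega=1-\eta,
$$

$$
g_y(z)=-t_yu(z)+\eta^c\,1_{z=y},\qquad \zeta_y=t_y-t_{y+1}+8\eta .
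$$

For $z>y$ we have $0\le u(z)-u(y+1)\le2\eta^{y+1}$ and

$$
\eta^yC_{yz}\le(t_y-t_{y+1})\eta^y+(t_y-t_z)\big(u(z)-u(y+1)\big)+3\eta^c .
$$

Hence $C_{yz}\le t_y-t_{y+1}+7\eta=\zeta_y-\eta$. Moreover,

$$
\sum_{y<c}\zeta_y\le2+8c\eta\le(2+\varepsilon)\omega-\varepsilon/2.
$$

Thus every inequality in (8) has slack at least $\eta^c$, and the left side of (4) equals $\eta^c$. The variables are bounded uniformly in $t$. Lemma 5 therefore gives a data set with $\rho\ge1$.

Now let $f$ separate this data set, and take the solution of (8) from Lemma 5(a). For $y\ne z$,

$$
\Delta_{yz}+b_y-b_z\ge\mu_{yz}\|w_y-w_z\|\ge\mu_{yz}|u(y)-u(z)|.
$$

The biases cancel along the closed walk $y,z,y+1,y$. For $y<z$, it follows that

$$
\eta^yC_{yz}\ge\mu_{yz}|u(z)-u(y)|+\mu_{y,y+1}|u(y+1)-u(y)|\ge0 .
$$

By (8), all $\zeta_y$ are positive, and so $\omega>0$. Then $u$ is increasing, and $u(z)-u(y)>\eta^y\omega$ for $z>y$. Consequently $\zeta_y>\omega(\mu_{yz}+\mu_{y,y+1})$ for all $z>y$. The last inequality of (8) now gives (7). □

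**Corollary 7** *For every $c\ge2$, the following hold.*

*(i) The supremum of $\rho/\mu^*$ over separable data sets is $c-1$.*

*(ii) Every γ with $\tau(\gamma)>2$ is unattainable on some data set with $\rho\ge1$. If some maximum spanning tree of γ is a path, $\tau(\gamma)>1$ suffices.*

*(iii) There is a data set with $\rho\cdot\mathrm{OPT}_p\ge(c-1)\,\bar c^{\,1/p}/6$ for all $p\ge1$.*

*Proof* (i) Inequality (7) gives $2(c-1)\mu^*\le2+\varepsilon$. Combine this with Corollary 4.

(ii) Root a maximum spanning tree, and number the labels so that every parent is larger than its children. If γ is attained, the left side of (7) is at least $\tau(\gamma)$. For a path numbered from one end, it is at least $2\tau(\gamma)$. In either case, a small ε gives a contradiction.

(iii) Take $\varepsilon=0.2$ and let $m_y=\max_{z>y}\mu_{yz}$. Hölder's inequality, comparison with an integral, and (7) give

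$$
\sum_{y<z}\mu_{yz}^{-p}\ge\sum_{y<c}\frac{c-y}{m_y^p}
\ge\frac{\big(\sum_{k=1}^{c-1}k^{1/(p+1)}\big)^{p+1}}{\big(\sum_{y<c}m_y\big)^p}
\ge\Big(\frac{p+1}{p+2}\Big)^{p+1}\frac{(c-1)^{p+2}}{2.2^p}.
$$

The first factor on the right is at least $1/\mathrm e$. Since $(c-1)^2\ge\bar c$ and $2.2\,\mathrm e<6$, the claim follows. □

## 5 Optimal Approximation Ratio

An algorithm *approximates ρ within a factor* κ if, on rational data, it returns a number $\hat\rho$ with $\hat\rho\le\rho\le\kappa\hat\rho$. We show that the factor obtained from the geometric margin cannot be improved in polynomial time.

An instance of Label Cover is a bipartite graph $(V,V',E)$ in which all vertices of $V$ have the same degree, together with a map $\varphi_e:\Sigma\to\Sigma'$ for each edge. A labeling assigns $j_v\in\Sigma$ to each $v\in V$ and $k_{v'}\in\Sigma'$ to each $v'\in V'$. It satisfies the edge $e=(v,v')$ if $\varphi_e(j_v)=k_{v'}$.

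**Theorem 8 (Arora et al (1998); Raz (1998))** *For every $\eta>0$, there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish the following cases: some labeling satisfies all edges, or every labeling satisfies at most a fraction η of them.*

We encode labels by coordinates of sign vectors, a device familiar from hardness proofs for norm maximization (see, e.g., Briët et al (2017)). Here a sign decides toward which of two neighboring classes an instance is pushed.

**Theorem 9** *Fix $c\ge3$ and a rational $\varepsilon\in(0,1)$.*

*(i) The distance ρ can be approximated within $c-1+\varepsilon$ in polynomial time.*

*(ii) It is NP-hard to distinguish data sets with $\rho\le1$ from those with $\rho\ge c-1-\varepsilon$.*

*Proof of (i)* Inseparable data have $\rho=0$ and are recognized by linear programming. For separable data, Corollary 4 reduces the task to approximating μ\*, which is a standard convex computation.

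Fix a small rational $s>0$. One can construct in polynomial time a rational polyhedral cone with a projection $P$ satisfying

$$
\{(v,a)\mid(1+s)\|v\|\le a\}\subseteq P\subseteq\{(v,a)\mid\|v\|\le a\}
$$

(Ben-Tal and Nemirovski (2001); Kocuk (2021)). For a number $\nu>0$, consider the linear system

$$
(w_y-w_z,a_{yz})\in P\quad(y\ne z),\qquad f(x_i,y_i)-f(x_i,z)\ge\nu a_{y_iz}+1\quad(z\ne y_i).
$$

It is infeasible if $\nu>\mu^*$. By scaling a classifier, it is feasible if $(1+s)\nu<\mu^*$. Some separating classifier has polynomial bit length, and μ\* is at most the diameter of the data. Hence $|\log\mu^*|$ is polynomially bounded, and bisection finds ν with $\nu\le\mu^*\le(1+s)^2\nu$ in polynomial time. Return $\hat\rho=\nu$.

*Proof of (ii)* Put

$$
r=c-1-\varepsilon,\qquad\theta=\varepsilon/4,\qquad\Lambda=2c^2,\qquad\eta=\theta^3/\Lambda^3.
$$

Take a Label Cover instance from Theorem 8 for this η. We define a score system. It has a core index "first" with label 1 and a core index "last" with label $c$. It also has a core index $(y,v,\sigma)$ with label $y$ for every $2\le y\le c-1$, $v\in V$ and $\sigma\in\{-1,1\}^\Sigma$.

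For a core index $i$ with label $y$, write $\Delta_i^\pm=g_i(y)-g_i(y\pm1)$ whenever $y\pm1$ is a label. With $\mathbb E$ denoting uniform averages, define the linear forms

$$
\Gamma=\Delta^+_{\rm first}+\Delta^-_{\rm last}+\sum_{y=2}^{c-1}\mathbb E_{v,\sigma}\big[\Delta^+_{yv\sigma}+\Delta^-_{yv\sigma}\big],
\qquad
d_v(j)=\sum_{y=2}^{c-1}\mathbb E_\sigma\big[\sigma_j(\Delta^+_{yv\sigma}-\Delta^-_{yv\sigma})\big].
$$

The scalar variables are $\zeta_v$, $\zeta'_{v'}$ and $\lambda_{e,k}$, and the inequalities are

$$
\zeta_v+\mathbb E_{e\ni v}\,\lambda_{e,\varphi_e(j)}>d_v(j)\qquad(v\in V,\ j\in\Sigma), \tag{9}
$$

$$
\zeta'_{v'}>\frac1{|E|}\sum_{e\ni v'}\lambda_{e,k}\qquad(v'\in V',\ k\in\Sigma'), \tag{10}
$$

$$
2\big(u(c)-u(1)\big)>\Gamma+\mathbb E_v\,\zeta_v+\sum_{v'\in V'}\zeta'_{v'}. \tag{11}
$$

The alphabets are fixed, so the system has polynomial size. Let $Z$ be the data set given by Lemma 5 for $r$ and $B=\Lambda c|V'|/\theta$.

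*Case 1: a labeling $(j_v),(k_{v'})$ satisfies all edges.* Move the core instance "first" by $\xi_0$, the instance "last" by $-\xi_0$, and each $(y,v,\sigma)$ by $\sigma_{j_v}\xi_0$. Leave the auxiliary instances in place. Suppose that some $f$ separates the result, and take the solution from Lemma 5(a).

Average (9) over $v$ with $j=j_v$, and sum (10) over $v'$ with $k=k_{v'}$. The degrees in $V$ are equal and all edges are satisfied, so the λ-terms in the two inequalities coincide. Hence $\mathbb E_vd_v(j_v)<\mathbb E_v\zeta_v+\sum_{v'}\zeta'_{v'}$. By (11),

$$
2\big(u(c)-u(1)\big)>\Delta^+_{\rm first}+\Delta^-_{\rm last}
+\sum_{y=2}^{c-1}\mathbb E_{v,\sigma}\big[(1+\sigma_{j_v})\Delta^+_{yv\sigma}+(1-\sigma_{j_v})\Delta^-_{yv\sigma}\big]. \tag{12}
$$

For $1\le y<c$, correct classification of an instance of class $y$ moved by $\xi_0$ gives

$$
\Delta_i^+>u(y+1)-u(y)+(b_{y+1}-b_y).
$$

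Correct classification of an instance of class $y+1$ moved by $-\xi_0$ gives

$$
\Delta_i^->u(y+1)-u(y)-(b_{y+1}-b_y).
$$

The right side of (12) contains only terms of these two kinds. For each $y$, each kind has total coefficient 1. The right side therefore exceeds $2(u(c)-u(1))$, a contradiction. Thus $\rho(Z)\le1$.

*Case 2: every labeling satisfies at most a fraction η of the edges.* We verify $(r,B)$-robustness. Given $t\in[-r,r]^N$, set

$$
u(z)=z,\qquad g_i(z)=-zt_i+(\theta/c)\,1_{z=y_i}.
$$

The left side of (4) equals $\theta/c$. Also $\Delta_i^\pm=\pm t_i+\theta/c$, so

$$
\Gamma\le2r+2\theta,\qquad d_v(j)=\mathbb E_\sigma\Big[\sigma_j\cdot2\sum_{y=2}^{c-1}t_{yv\sigma}\Big].
$$

The functions $\sigma\mapsto\sigma_j$ are orthonormal, and $|2\sum_yt_{yv\sigma}|\le\Lambda$. Bessel's inequality gives $\sum_jd_v(j)^2\le\Lambda^2$. Thus $d_v(j)\le\Lambda$, and the set $J_v=\{j\mid d_v(j)>\theta\}$ has at most $\Lambda^2/\theta^2$ elements. For $e=(v,v')$, set

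$$
\lambda_{e,k}=\Lambda\,1_{k\in\varphi_e(J_v)},\qquad
\zeta_v=2\theta,\qquad
\zeta'_{v'}=\frac{\theta}{|V'|}+\max_{k\in\Sigma'}\frac1{|E|}\sum_{e\ni v'}\lambda_{e,k}.
$$

Inequality (9) holds with slack at least θ, whether or not $j\in J_v$. Inequality (10) holds with slack at least $\theta/|V'|$.

Let $k_{v'}$ attain the maximum above, and let β be the fraction of edges $e=(v,v')$ with $k_{v'}\in\varphi_e(J_v)$. Choose $j_v$ uniformly from $J_v$, or arbitrarily if $J_v$ is empty. The expected fraction of satisfied edges is at least $\beta\theta^2/\Lambda^2$. Hence $\beta\le\eta\Lambda^2/\theta^2=\theta/\Lambda$, and

$$
\sum_{v'}\zeta'_{v'}=\theta+\Lambda\beta\le2\theta .
$$

The right side of (11) is thus at most $2r+6\theta=2(c-1)-2\theta$, while its left side is $2(c-1)$.

All variables are at most Λ in absolute value. All slacks, and the left side of (4), are at least $\theta/(c|V'|)$. The system is therefore $(r,B)$-robust, and Lemma 5(b) gives $\rho(Z)\ge c-1-\varepsilon$. □

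## 6 Concluding Remarks

We have shown that the best smallest class-pair margin determines the distance to inseparability up to the factor $c-1$. This factor cannot be reduced, and unless P = NP, no quantity computable in polynomial time achieves a smaller one. For two classes the statement is the classical equality. For three classes, improving on the factor 2 is already NP-hard. These results justify geometric margin maximization without any statistical assumption.

The proof of Theorem 3 works for every norm on the input space, provided that $\|w_y-w_z\|$ is replaced by the dual norm in the definition of the margin. It also applies to kernel methods, in the span of the feature vectors. Theorems 6 and 9(ii) hold for every $\ell_q$-norm with $1\le q\le\infty$. Their proofs use only that $\xi_0$ has norm 1 and that the norm and its dual bound each coordinate.

Some questions remain. Our extremal data sets use many coordinates on very different scales. We do not know whether $\rho/\mu^*$ is bounded independently of $c$ when the dimension, or the ratio of the diameter to ρ, is bounded. We have also treated only hard margins. The soft-margin MMSVM has separate slack variables for each class pair, and its interpretation by perturbations of the data is open.
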